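# Category and Measure of the Failure of Strong Convergence for an Inexact Three-Operator Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact three-operator splitting algorithm solves $w\in Ax+Bx+Cx$ in a real Hilbert space, where $A,B$ are maximally monotone and $C$ is cocoercive. With standard parameters and summable errors, its shadow sequences converge weakly to a solution whenever one exists. In this paper, we fix the operators and ask for how many right-hand sides $w$ the convergence can be only weak. We prove that these $w$ always form a σ-porous set, without any regularity assumption or constraint qualification. In the sense of measure, the opposite can happen. We construct a convex function $\Phi$ on $\ell^2$ with Lipschitz, surjective gradient and the following property. If $A,B,C$ are nonnegative multiples of $\nabla\Phi$ with sum $\nabla\Phi$, then, for almost every $w$ with respect to every nondegenerate Gaussian measure, the error-free algorithm converges only weakly from a dense open set of starting points. If the joint law of $w$ and the starting point is prescribed, $\Phi$ can be chosen so that strong convergence fails with probability one.

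**Keywords:** inexact three-operator splitting algorithm; strong convergence; σ-porous set; Gaussian measure

**AMS Subject Classification:** 47H05; 47J25; 65K15; 90C25

## 1. Introduction

Operator splitting algorithms are standard tools for monotone inclusions and convex optimization problems. The three-operator splitting algorithm of Davis and Yin [1] contains both the forward-backward and the Douglas-Rachford splitting algorithms. It applies to the problem

$$\text{find }x\in H\text{ such that }w\in Ax+Bx+Cx,\tag{1}$$

where $H$ is a real Hilbert space, $A,B:H\to2^H$ are maximally monotone, $C:H\to H$ is cocoercive and $w\in H$. The vector $w$ is usually absorbed into $C$, but here it represents the data. For $A=\partial g$, $B=\partial h$ and $C=\nabla f$, the associated optimization problem is

$$\min_{x\in H}\ f(x)+g(x)+h(x)-\langle w,x\rangle .$$

Zong, Tang and Cho [2] allowed summable errors in all three operators (Algorithm 1). They proved that the shadow sequences $\{x_A^k\}$ and $\{x_B^k\}$ converge weakly. They obtained strong convergence when $A$ or $B$ is uniformly monotone on bounded sets, or $C$ is demiregular at the solutions.

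Some additional assumption is needed for strong convergence. Counterexamples were given by Genel and Lindenstrauss [3] for averaged iterations, by Baillon [4] for subgradient flows, by Güler [5] for the proximal point algorithm and by Hundal [6] for alternating projections. Bùi and Combettes [7] treated the Douglas-Rachford algorithm. Recently, Bùi, Luo and Wang [8] did so with two normal cones. Each of these examples is a single problem, and does not tell whether the failure survives a change of the data.

On the other hand, Reich and Zaslavski [9] showed that the nonexpansive self-mappings of a bounded closed convex set have strongly convergent iterates, apart from a σ-porous set of mappings. There the whole mapping is perturbed, so nothing follows for given operators $A,B,C$.

The purpose of this paper is to answer the following question, which to our knowledge has not been studied: *for fixed $A,B,C$, how large can the set of $w$ be for which Algorithm 1 may converge only weakly?* We use the conditions on the parameters and errors from [2].

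- The set is always σ-porous (Theorem 1). Hence strong convergence is generic in every open set of data on which (1) is solvable.
- In infinite dimensions, the set can contain any given σ-compact set $K$, and the failure can occur from every starting point in $K$ (Theorem 2).
- In $\ell^2$, the set can have full measure for all nondegenerate Gaussian measures at once (Theorem 3).

The last two results concern error-free runs on smooth convex problems that are solvable for every $w$. The closest earlier results are the theorems on monotone operators and Fréchet differentiability in [10–12], which are discussed in Remarks 1 and 3.

Section 2 collects definitions and auxiliary lemmas. Section 3 contains the three theorems and their proofs. We end with conclusions and an open question.

---

**Algorithm 1:** The inexact three-operator splitting algorithm [2] for (1)

**Input:** $z^0\in H$, a stepsize $\gamma$ and relaxation parameters $\lambda_k$.

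For $k=0,1,2,\dots$:

1. $x_B^k=J_{\gamma B}(z^k)+e_B^k$;
2. $x_A^k=J_{\gamma A}\big(2x_B^k-z^k-\gamma(Cx_B^k-w+e_C^k)\big)+e_A^k$;
3. $z^{k+1}=z^k+\lambda_k(x_A^k-x_B^k)$.

---

## 2. Preliminaries

We use the notation of [13]. In particular, $J_A=(I+A)^{-1}$, and $\psi^*$ is the Fenchel conjugate of $\psi$. The operator $C$ is $\beta$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. A Gaussian measure, not necessarily centered, is nondegenerate if every nonzero continuous linear functional has positive variance.

**Definition 1.** (Porous set) A set $S\subset H$ is *porous* if there is $c>0$ such that, for every $w\in S$ and $t>0$, some open ball of radius $ct$ centered at distance $t$ from $w$ does not meet $S$. A countable union of porous sets is *σ-porous*.

Porous sets are nowhere dense, so σ-porous sets are of the first category.

**Definition 2.** (Admissible run) The parameters are *admissible* if there are $\beta>0$ and $\varepsilon\in(0,1)$ such that $C$ is $\beta$-cocoercive and

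$$0<\gamma<2\beta\varepsilon,\qquad \inf_k\lambda_k>0,\qquad \lambda_k<2-\varepsilon,\qquad \sum_k\lambda_k(2-\varepsilon-\lambda_k)=+\infty .$$

A run of Algorithm 1 is *admissible* if its parameters are admissible and its three error sequences are absolutely summable.

For a given run, put

$$b^k=J_{\gamma B}z^k,\qquad a^k=J_{\gamma A}\big(2b^k-z^k-\gamma(Cb^k-w)\big).$$

The next lemma follows from Theorem 1 of [2] and Proposition 2.1 of [1], applied to $A$, $B$ and $C-w$.

**Lemma 1.** *Let $w\in\operatorname{ran}(A+B+C)$. In every admissible run, $\{z^k\}$ is bounded, $a^k-b^k\to0$, and $\{x_A^k\}$, $\{x_B^k\}$ converge weakly to a solution of (1). In the absence of errors, each map $z^0\mapsto z^k$ is nonexpansive.*

Since the errors tend to zero, $x_A^k-a^k\to0$ and $x_B^k-b^k\to0$. Thus either all four of these sequences converge strongly or none does. In the latter case, we say that the run *converges only weakly*.

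**Definition 3.** (Exceptional set) $E(A,B,C)$ is the set of $w\in\operatorname{ran}(A+B+C)$ for which some admissible run converges only weakly.

Our examples have the following form. Let $\omega:H\to\mathbb R$ be convex and bounded on bounded sets. Then $\omega$ is Lipschitz on bounded sets and everywhere subdifferentiable. Put

$$\Phi=\big(\tfrac12\|\cdot\|^2+\omega\big)^*.\tag{2}$$

A *splitting* of $\Phi$ is a triple $(f,g,h)$ of continuous convex functions with sum $\Phi$. It is *proportional* if $f,g,h$ are nonnegative multiples of $\Phi$.

**Lemma 2.** *The gradient $\nabla\Phi$ is $1$-Lipschitz and surjective, and $\nabla\Phi(x)=w$ if and only if $x\in w+\partial\omega(w)$. In every splitting, $f,g,h$ have $1$-Lipschitz and $1$-cocoercive gradients.*

**Proof.** The first assertion follows from conjugacy and Theorem 18.15 of [13]. By the same theorem, a continuous convex function $g$ has a $1$-Lipschitz (equivalently, $1$-cocoercive) gradient if and only if $\frac12\|\cdot\|^2-g$ is convex. Now $\frac12\|\cdot\|^2-g=(\frac12\|\cdot\|^2-\Phi)+f+h$, and likewise for $f$ and $h$. □

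We apply Algorithm 1 to a splitting with $A=\nabla g$, $B=\nabla h$ and $C=\nabla f$. For given $w$ and admissible parameters, a starting point is called *bad* if the error-free run from it converges only weakly.

Suppose that $H=H'\oplus H''$ and $\omega(x',x'')=\omega'(x')+\omega''(x'')$. Then $\Phi$ decomposes in the same way, and the algorithm for a proportional splitting acts componentwise. In that case $z^0$ is bad as soon as one of its two components is bad.

Next, we introduce a path through an orthonormal sequence. Such paths, combined with rapidly decreasing weights, are the idea behind the examples in [4,6]. Put

$$\eta_m=(m!)^{-2}\qquad(m\ge1).$$

For $m\ge2$, let $n=n(m)$ be the integer with $(n-1)^3<m\le n^3$. Given an orthonormal sequence $\{\zeta_n\}_{n\ge1}$, define

$$t_m=\frac\pi2\cdot\frac{m-(n-1)^3}{n^3-(n-1)^3},\qquad y_m=\cos t_m\,\zeta_{n-1}+\sin t_m\,\zeta_n,\qquad d_m=y_m-y_{m+1}.\tag{3}$$

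The unit vectors $y_m$ converge weakly to $0$. The numbers $\|d_m\|$ do not depend on the choice of $\{\zeta_n\}$.

**Lemma 3.** *We have $\|d_m\|\le\frac12$, $\sum_m\|d_m\|^2<+\infty$ and*

$$\eta_{m-1}\langle d_m,y_i\rangle\le\tfrac12\eta_i+\tfrac12\eta_{m-1}\|d_m\|^2\qquad(i,m\ge2).\tag{4}$$

**Proof.** Let $n=n(m+1)$ and $N_n=n^3-(n-1)^3\ge\max\{7,n^2\}$. The points $y_m,y_{m+1}$ lie on the quarter circle from $\zeta_{n-1}$ to $\zeta_n$, at angular distance $\pi/(2N_n)$. Hence $\|d_m\|\le\pi/14$ and $\sum_m\|d_m\|^2\le\sum_n\pi^2/(4N_n)<+\infty$.

For $i<m$, (4) follows from $\eta_{m-1}\le\eta_i$. For $i=m$, it follows from $\langle d_m,y_m\rangle=\frac12\|d_m\|^2$. For $i>m$, we claim that $\langle d_m,y_i\rangle\le0$. If $n(i)=n$, then $y_i$ is closer to $y_{m+1}$ than to $y_m$. If $n(i)=n+1$, the inner product equals $\cos t_i\,\langle d_m,\zeta_n\rangle\le0$. If $n(i)>n+1$, it vanishes. □

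**Definition 4.** (Channel) A *channel* of $\omega$ at $w$ consists of $\xi\in\partial\omega(w)$, an orthonormal sequence $\{\zeta_n\}$, a number $R>0$ and an integer $l\ge2$ such that the function $\hat\omega(v)=\omega(w+v)-\omega(w)-\langle\xi,v\rangle$ satisfies, for all $m\ge l$,

$$\hat\omega(v)\ge R\langle v,y_m\rangle-\eta_m\quad(v\in H),\tag{5}$$

$$\hat\omega(\eta_{m-1}d_m)\le\tfrac12\eta_{m-1}\|d_m\|^2.\tag{6}$$

The integer $l$ may always be increased. For $s\in(0,1]$, replacing $\xi,R$ by $s\xi,sR$ gives a channel of $s\omega$.

The following lemma shows that the iterates follow a channel, however the function is split.

**Lemma 4.** *Fix a splitting of the function (2), a vector $w$ and admissible parameters. Put $\kappa=1-\gamma/(2\beta\varepsilon)>0$ and $M=2+8\gamma^2$. Then the following hold:*

1. *The set of bad starting points is open.*
2. *Suppose that $\omega$ has a channel at $w$. Put $x^*=w+\xi$ and $z^*=x^*+\gamma\nabla h(x^*)$. If*

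$$0<\rho\le\frac{\kappa R}2,\qquad\sum_{m\ge l}\Big(\frac M{m^2}+\|d_m\|^2\Big)\le\frac\rho8,\tag{7}$$

*then every $z^0$ with $\|z^0-z^*-\rho y_l\|\le\rho/2$ is bad.*

**Proof.** For part 1, define $x^*,z^*,\hat\omega$ using any $\xi\in\partial\omega(w)$. Replace each $\varphi\in\{f,g,h\}$ by $\varphi(x^*+\cdot)-\varphi(x^*)-\langle\nabla\varphi(x^*),\cdot\rangle$. Replace also $z^k,a^k,b^k$ by $z^k-z^*,a^k-x^*,b^k-x^*$. This gives an error-free run with $w=0$. The new functions $f,g,h$ are nonnegative and vanish at $0$, and their sum $\Phi$ satisfies $\Phi^*=\frac12\|\cdot\|^2+\hat\omega$.

Consider one step and omit the index $k$. Put $p=\nabla g(a)$, $q=\nabla h(b)$, $s=\nabla f(b)$ and $r=b-a$. Then

$$z=b+\gamma q,\qquad r=\gamma(p+q+s),\qquad z^+=z-\lambda r .$$

Let $D=\langle a,p\rangle+\langle b,q\rangle+\langle b,s\rangle$. By cocoercivity,

$$\|p\|^2+\|q\|^2+\|s\|^2\le D,\qquad\beta\|s\|^2\le D.\tag{8}$$

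Moreover, $\gamma D=\langle b,r\rangle-\gamma\langle r,p\rangle=\langle z,r\rangle-\|r\|^2+\gamma\langle r,s\rangle$. Therefore

$$\langle z,r\rangle-\frac\lambda2\|r\|^2\ge\gamma D+\frac\varepsilon2\|r\|^2-\gamma\langle r,s\rangle\ge\gamma D-\frac{\gamma^2}{2\varepsilon}\|s\|^2\ge\gamma\kappa D .$$

For $y\in H$, convexity and $g(a)\ge0$ give $\langle y,p\rangle\le\langle a,p\rangle+g(y)$. Adding the analogous inequalities for $h$ and $f$, we get $\langle y,r\rangle\le\gamma(D+\Phi(y))$. Hence, for $t\ge0$,

$$\|z^+-ty\|^2\le\|z-ty\|^2-2\lambda\gamma\big(\kappa D-t(D+\Phi(y))\big).\tag{9}$$

Since $z-a=\gamma(p+2q+s)$ and $z-b=\gamma q$, (8) yields

$$\|z-a\|^2\le6\gamma^2D,\qquad\|z-b\|^2\le\gamma^2D.\tag{10}$$

The descent lemma and $g(a)\le\langle a,p\rangle$ give $g(z)\le\langle a,p\rangle+\frac12\|p\|^2+\|z-a\|^2$. Adding the analogous inequalities for $h$ and $f$, we obtain

$$\Phi(z)\le MD.\tag{11}$$

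*Part 1.* By (9) with $t=0$, we have $D_k\to0$. By (10), the starting point is therefore bad if and only if $\{z^k\}$ is not a Cauchy sequence. This is an open condition, because all the maps $z^0\mapsto z^k$ are nonexpansive.

*Part 2.* By (5), $\Phi(Ry_m)\le\eta_m$ for $m\ge l$. Thus (9), with $y=Ry_m$ and $t=\rho/R\le\kappa/2$, shows that

$$D_k\ge\eta_m\quad\Longrightarrow\quad\|z^{k+1}-\rho y_m\|\le\|z^k-\rho y_m\|.\tag{12}$$

By (6), $\Phi^*(\eta_{m-1}d_m)\le\eta_{m-1}\|d_m\|^2$. The Fenchel-Young inequality, (11) and $\eta_m/\eta_{m-1}=m^{-2}$ then give

$$D_k\le\eta_m\quad\Longrightarrow\quad\langle z^k,d_m\rangle\le\frac M{m^2}+\|d_m\|^2.\tag{13}$$

Put $k_{l-1}=0$. For $m\ge l$, let $k_m$ be the least $k\ge k_{m-1}$ with $D_k\le\eta_m$. By (12), $\|z^{k_m}-\rho y_m\|\le\|z^{k_{m-1}}-\rho y_m\|$. Also,

$$\|z^{k_m}-\rho y_{m+1}\|^2=\|z^{k_m}-\rho y_m\|^2+2\rho\langle z^{k_m},d_m\rangle .$$

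By induction, (13) and (7), it follows that

$$\|z^{k_m}-\rho y_m\|^2\le\frac{\rho^2}4+2\rho\cdot\frac\rho8=\frac{\rho^2}2\qquad(m\ge l).$$

If a subsequence of $\{z^{k_m}\}$ converged strongly to $\bar z$, the left side would tend along it to $\|\bar z\|^2+\rho^2$, which is impossible. Hence $\{z^k\}$ is not relatively compact, and $z^0$ is bad. □

## 3. The Exceptional Set of the Inexact Three-Operator Splitting Algorithm

In this section, we first prove that the exceptional set is small in the sense of category. Then we show that it can be large in the sense of measure.

**Theorem 1.** *Let $H$ be any real Hilbert space, let $A,B$ be maximally monotone, and let $C$ be cocoercive. Then $E(A,B,C)$ is σ-porous.*

**Proof.** For rational numbers $0<p<q$ and $N\in\mathbb N$, let $E_{p,q,N}$ be the set of $w$ with the following two properties:

(a) $w=u+v$ for some $x$, $u\in Ax$ and $v\in(B+C)x$ with $\|x\|\le p$ and $\|u\|\le N$;

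(b) some admissible run for $w$ satisfies $\limsup_k\|b^k\|>q$.

If $b^k$ converges weakly but not strongly to $x$, then $\limsup_k\|b^k\|>\|x\|$. By Lemma 1, the countably many sets $E_{p,q,N}$ therefore cover $E(A,B,C)$. It suffices to prove that each of them is porous.

Fix $w\in E_{p,q,N}$ and a run as in (b). The vectors

$$u^k=\frac{2b^k-z^k-a^k}\gamma-Cb^k+w\in Aa^k,\qquad v^k=\frac{z^k-b^k}\gamma+Cb^k\in(B+C)b^k$$

are bounded, and $u^k+v^k=w+(b^k-a^k)/\gamma$. Let $w'\in E_{p,q,N}$ be arbitrary, with $x',u',v'$ as in (a). By monotonicity,

$$\begin{aligned}0&\le\langle a^k-x',u^k-u'\rangle+\langle b^k-x',v^k-v'\rangle\\&=\langle b^k-x',u^k+v^k-w'\rangle+\langle a^k-b^k,u^k-u'\rangle .\end{aligned}$$

Consequently,

$$\langle b^k,w'-w\rangle\le p\|w'-w\|+\theta_k,\qquad\theta_k=\|a^k-b^k\|\Big(\frac{\|b^k\|+p}\gamma+\|u^k\|+N\Big).\tag{14}$$

Here $\theta_k\to0$, and $\theta_k$ does not depend on $w'$.

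Let $c=\frac{q-p}{2(q+p)}$ and $t>0$. Choose $k$ with $\|b^k\|>q$ and $\theta_k<(q-p)t/2$. If $w'$ lies within distance $ct$ of $w+tb^k/\|b^k\|$, then

$$\langle b^k,w'-w\rangle-p\|w'-w\|\ge q(1-c)t-p(1+c)t=\frac{(q-p)t}2>\theta_k .$$

By (14), $w'\notin E_{p,q,N}$. Hence $E_{p,q,N}$ is porous. □

Baire's theorem gives the following consequence.

**Corollary 1.** *In Theorem 1, let $U\subset\operatorname{ran}(A+B+C)$ be open in $H$. For all $w$ in a dense $G_\delta$ subset of $U$, the sequences $\{x_A^k\}$ and $\{x_B^k\}$ of every admissible run converge strongly to a solution of (1). In particular, this holds for the inexact forward-backward algorithm ($B=0$) and the inexact Douglas-Rachford algorithm ($C=0$).*

**Remark 1.** For generic data, Corollary 1 removes the additional assumptions in Theorem 1(7) of [2]. When $B=0$, the point $a^k$ solves (1) exactly for a right-hand side that tends to $w$. That case of Corollary 1 can therefore also be deduced from Kenderov's generic continuity theorem [10], applied to $(A+C)^{-1}$. In general, $A$ and $B$ are evaluated at different points and their sum need not be maximal, so this deduction is unavailable. The bound $N$ in (a) overcomes the difficulty. Obtaining porosity from an excluded cone is an idea of Preiss and Zajíček [11].

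**Remark 2.** Theorem 1 does not extend to $\{z^k\}$. Let $A$ be the normal cone operator of $\{0\}$, and let $B=(\partial\varphi)^{-1}$, $C=0$ and $\gamma=\lambda_k=1$, where $\varphi$ is Güler's function [5]. Then (1) is solvable for all $w$, and the error-free iteration is $z^{k+1}=J_{\partial\varphi}z^k$. For a suitable $z^0$, this sequence fails to converge strongly for every $w$.

We now turn to large exceptional sets.

**Theorem 2.** *Let $H$ be infinite-dimensional and let $K\subset H$ be σ-compact. There is a convex function $\Phi$ with $1$-Lipschitz, surjective gradient such that, for every proportional splitting, all admissible parameters and all $w,z^0\in K$, the error-free run converges only weakly.*

**Proof.** Write $K=\bigcup_{j\ge1}K_j$ with $K_j$ compact and increasing. Inner products with an orthonormal sequence tend to zero uniformly on compact sets. Hence there is an orthonormal family $\{\zeta_n^j\}_{j,n\ge1}$ with

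$$|\langle x,\zeta_n^j\rangle|\le8^{-j}\eta_{(n+1)^3}\qquad(x\in K_j).$$

Let $P_j$ be the projection onto $H_j=\overline{\operatorname{span}}\{\zeta_n^j:n\ge1\}$, and let $y_m^j$ be the path (3) in $H_j$. Then

$$\|P_jx\|\le8^{-j},\qquad|\langle x,y_m^j\rangle|\le\tfrac12\eta_m\qquad(x\in K_j,\ m\ge2).\tag{15}$$

Choose $l_j\ge2$ with $\sum_{m\ge l_j}(jm^{-2}+\|d_m\|^2)\le4^{-j}/8$, and put

$$\chi_j(x)=\max\Big\{0,\ \sup_{m\ge2}\big(\langle x,y_m^j\rangle-\eta_m\big)\Big\},\qquad\omega_j(x)=2^{-j}\chi_j(x)-4^{-j}\langle x,y_{l_j}^j\rangle .$$

The function $\omega=\sum_j\omega_j$ is convex and Lipschitz. Define $\Phi$ by (2). Since $\omega_j$ depends only on $P_jx$, it suffices to find $j$ such that $P_jz^0$ is bad for the problem in $H_j$ given by $\omega_j$ and $P_jw$.

Take $j$ so large that

$$w,z^0\in K_j,\qquad j\ge M,\qquad2^{-j}\le\kappa/2,\qquad(2+\gamma)2^{-j}\le1/2 .$$

By (15), the terms in the supremum defining $\chi_j(w)$ lie in $[-\frac32\eta_m,-\frac12\eta_m]$. Thus $\chi_j(w)=0$, the vector $\xi=-4^{-j}y_{l_j}^j$ belongs to $\partial\omega_j(P_jw)$, and $\hat\omega_j(v)=2^{-j}\chi_j(w+v)$. The lower bound on these terms gives (5) with $R=2^{-j}$. The upper bound and (4) give (6). Furthermore, (7) holds with $\rho=4^{-j}$ and $l=l_j$.

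If $h=c\Phi$ with $c\in[0,1]$, the point $z^*$ of Lemma 4 is $(1+\gamma c)P_jw-\rho y_{l_j}^j$. By (15),

$$\|P_jz^0-z^*-\rho y_{l_j}^j\|\le(2+\gamma)8^{-j}\le\rho/2 .$$

Lemma 4 shows that $P_jz^0$ is bad. □

For instance, $K$ may be the dense subspace $H^1(0,1)$ of $L^2(0,1)$. Since every Borel probability measure on a separable Hilbert space is carried by a σ-compact set, we also obtain the following.

**Corollary 2.** *Let $(w,z^0)$ have any prescribed Borel probability law on $\ell^2\times\ell^2$. There is a convex function on $\ell^2$ with $1$-Lipschitz, surjective gradient such that, with probability one, the error-free run converges only weakly for every proportional splitting and all admissible parameters.*

In Corollary 2, the function depends on the law. This cannot be avoided by a better choice of $K$, since every σ-compact subset of $\ell^2$ is disjoint from one of its translates. In the next construction, the vector $w$ itself selects an orthonormal sequence to which it is almost orthogonal.

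**Theorem 3.** *On $H=\ell^2$, there are a convex function $\Phi$ with $1$-Lipschitz, surjective gradient and a Borel set $W$ such that the following hold:*

1. *$\mu(W)=1$ for every nondegenerate Gaussian measure $\mu$ on $H$.*
2. *For every $w\in W$, every splitting $(f,g,h)$ of $\Phi$ and all admissible parameters, the set of bad starting points is open and nonempty. In particular, $W\subset E(\nabla g,\nabla h,\nabla f)$.*
3. *If the splitting is proportional, this set of starting points is also dense.*

**Proof.** *Step 1: One block.* For $n\ge1$, let $\delta_n$ be the largest integer power of $2$ not exceeding $\eta_{n^3}^{4/9}$. Then $1=\delta_1>\delta_2>\cdots$. We have $\log(1/\eta_m)\sim2m\log m$. Hence, as $m\to\infty$ with $|n-n(m)|\le2$,

$$\delta_n^{5/2}=\eta_m^{10/9+o(1)},\qquad\delta_n^2/n^4=\eta_m^{8/9+o(1)},\qquad\eta_{m-1}=\eta_m^{1+o(1)} .$$

Therefore, for all large $m$,

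$$4\delta_n^{5/2}\le\eta_m\quad\text{and}\quad\eta_{m-1}\le\delta_n^2/n^4\qquad\text{whenever }|n-n(m)|\le2.\tag{16}$$

Let $\mathcal Q_n$ be the partition of $\mathbb R^5$ into the cubes $\delta_n(\nu+[0,1)^5)$, $\nu\in\mathbb Z^5$, and let $\mathcal Q=\bigcup_n\mathcal Q_n$. For $n\ge2$, each $Q\in\mathcal Q_n$ lies in a unique $Q^-\in\mathcal Q_{n-1}$. Put $G=\mathbb R^5\oplus\ell^2(\mathcal Q)$. Let $P$ be the projection onto $\mathbb R^5$, and let $\{\zeta_Q\}$ be the canonical basis of $\ell^2(\mathcal Q)$.

For $m\ge2$, $Q\in\mathcal Q_{n(m)}$ and $x\in G$, define

$$L_{Q,m}(x)=\langle x,\ \cos t_m\,\zeta_{Q^-}+\sin t_m\,\zeta_Q\rangle-\eta_m-\operatorname{dist}^2(Px,Q).$$

Then put

$$\Omega_j(x)=\|Px\|^2+\max\Big\{0,\ \sup_{m>j,\ Q\in\mathcal Q_{n(m)}}L_{Q,m}(x)\Big\},\qquad\Omega=\sum_{j\ge1}2^{-j}\Omega_j .$$

Since $\|u\|^2-\operatorname{dist}^2(u,Q)=\sup_{q\in Q}(2\langle u,q\rangle-\|q\|^2)$, each $\Omega_j$ is a supremum of convex functions. Also, $0\le\Omega_j(x)\le\|x\|^2+\|x\|$. Thus $\Omega$ is convex and satisfies the same bounds.

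Let $W_0$ be the Borel set of $w\in G$ such that, with $u=Pw$, for all sufficiently large $n$ and all $Q\in\mathcal Q_n$,

$$|\langle w,\zeta_Q\rangle|\le\tfrac14\operatorname{dist}^2(u,Q)+\delta_n^{5/2},\tag{17}$$

$$u\notin Q\quad\Longrightarrow\quad\operatorname{dist}(u,Q)\ge\delta_n/n^2.\tag{18}$$

*Step 2: $W_0$ has full measure.* Fix $b\in\ell^2(\mathcal Q)$ and a linear map $S:\mathbb R^5\to\ell^2(\mathcal Q)$. We claim that $(u,b+Su)\in W_0$ for Lebesgue almost every $u$. It suffices to consider $u\in U=[-N,N)^5$, where $N\in\mathbb N$.

Put $\sigma_Q=\sup_{u\in U}|\langle b+Su,\zeta_Q\rangle|$. Bessel's inequality, applied to $b$ and the five columns of $S$, gives $\sum_{Q\in\mathcal Q}\sigma_Q^2<+\infty$. If (17) fails for $Q\in\mathcal Q_n$ at $u\in U$, then

$$\delta_n<\sigma_Q^{2/5}\qquad\text{and}\qquad\operatorname{dist}(u,Q)<2\sigma_Q^{1/2}.$$

All but finitely many $Q$ satisfy $\sigma_Q\le1$. For each of these, the points $u$ at which (17) fails lie in a cube of side at most $5\sigma_Q^{2/5}$, whose volume is at most $5^5\sigma_Q^2$. These volumes are summable over $\mathcal Q$.

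If (18) fails at level $n$, some coordinate of $u$ is within $\delta_n/n^2$ of $\delta_n\mathbb Z$. Such points occupy a fraction at most $10/n^2$ of $U$, which is also summable. The Borel-Cantelli lemma proves the claim.

Now let $(u,v)$ be a nondegenerate Gaussian vector in $G$. Then $u$ has a density. With $S=\operatorname{Cov}(v,u)\operatorname{Cov}(u)^{-1}$, the vector $b=v-Su$ is independent of $u$. By the claim and Fubini's theorem, $(u,v)\in W_0$ almost surely.

*Step 3: $\Omega$ has a channel at every $w\in W_0$.* Let $Q_n\in\mathcal Q_n$ be the cube containing $u=Pw$. Let $y_m$ be the path (3) of the orthonormal sequence $\zeta_n=\zeta_{Q_n}$.

We have $\operatorname{dist}(u,Q^-)\le\operatorname{dist}(u,Q)$. By (16) and (17), for large $m$, the inner product in $L_{Q,m}(w)$ therefore has absolute value at most $\frac12(\eta_m+\operatorname{dist}^2(u,Q))$. Hence there is $J\ge1$ such that, for all $m>J$ and $Q\in\mathcal Q_{n(m)}$,

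$$-\tfrac32\big(\eta_m+\operatorname{dist}^2(u,Q)\big)\le L_{Q,m}(w)\le-\tfrac12\big(\eta_m+\operatorname{dist}^2(u,Q)\big).\tag{19}$$

In particular, $\Omega_J(w)=\|u\|^2$ and $2u\in\partial\Omega_J(w)$. Choose any $\xi'\in\partial(\Omega-2^{-J}\Omega_J)(w)$, and put $\xi=2^{1-J}u+\xi'\in\partial\Omega(w)$.

Let $m>J$ and $Q=Q_{n(m)}$. Since $\operatorname{dist}(u+Pv,Q)\le\|Pv\|$, (19) gives

$$\hat\Omega(v)\ge2^{-J}\big(\|Pv\|^2+L_{Q,m}(w+v)\big)\ge2^{-J}\big(\langle v,y_m\rangle-\tfrac32\eta_m\big)\qquad(v\in G).$$

This proves (5) with $R=2^{-J}$.

The functions $L_{Q,i}$ that involve $\zeta_n$ have $n(i)\in\{n,n+1\}$. For large $n$, their values at $w$ are at most $-\frac12\eta_{(n+1)^3}$, by (19). Thus $\Omega(w+t\zeta_n)=\Omega(w)$ for small $|t|$, and so

$$\langle\xi,\zeta_n\rangle=0\qquad\text{for all large }n.\tag{20}$$

To prove (6), let $m$ be large and put $v=\eta_{m-1}d_m$. Then $Pv=0$ and $\|v\|\le\frac12\eta_{m-1}$. Moreover, $v\in\operatorname{span}\{\zeta_{n-1},\zeta_n\}$ with $n=n(m+1)$. Hence $L_{Q,i}(w+v)=L_{Q,i}(w)$ unless $|n(i)-n(m)|\le2$. For the remaining terms we have $i>J$, and there are two cases.

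(a) If $Q\ne Q_{n(i)}$, then (19), (18) and (16) give

$$L_{Q,i}(w+v)\le-\frac{\delta_{n(i)}^2}{2\,n(i)^4}+\frac{\eta_{m-1}}2\le0 .$$

(b) If $Q=Q_{n(i)}$, then (19) and (4) give

$$L_{Q,i}(w+v)\le-\tfrac12\eta_i+\eta_{m-1}\langle d_m,y_i\rangle\le\tfrac12\eta_{m-1}\|d_m\|^2 .$$

It follows that $\Omega_j(w+v)\le\Omega_j(w)+\frac12\eta_{m-1}\|d_m\|^2$ for every $j$. Summing with the weights $2^{-j}$ and using (20), we obtain (6) for all large $m$.

*Step 4: Conclusion.* Identify $H$ with the Hilbert sum of countably many copies of $G$, and write $x=(x_i)_{i\ge1}$. Put

$$\omega(x)=\sum_{i\ge1}2^{-i}\Omega(x_i),\qquad W=\{w:\ w_i\in W_0\text{ for all }i\}.$$

The function $\omega$ is convex and bounded on bounded sets. Define $\Phi$ by (2). Each component of a nondegenerate Gaussian vector is a nondegenerate Gaussian vector, so Step 2 proves assertion 1.

Let $w\in W$. By Step 3, $\frac12\Omega$ has a channel at $w_1$. Completing its subgradient by any subgradient of $\sum_{i\ge2}2^{-i}\Omega(x_i)$ at $(w_i)_{i\ge2}$ gives a channel of $\omega$ at $w$. Condition (7) holds with $\rho=\kappa R/2$ once $l$ is large enough. Hence Lemma 4 proves assertion 2.

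Finally, let the splitting be proportional, with $h=c\Phi$. Apply Lemma 4 to $2^{-i}\Omega$ at $w_i$. It provides a bad starting point in the $i$th copy of $G$ of the form

$$\bar z_i=(1+\gamma c)w_i+2^{-i}\xi_i+\rho_iy^{(i)},$$

where $\xi_i\in\partial\Omega(w_i)$, $\|y^{(i)}\|=1$, and we may take $\rho_i\le2^{-i}$. Since $w_i\to0$ and $\Omega$ is Lipschitz on bounded sets, $\bar z_i\to0$. Given any $z^0\in H$, replace its $i$th component by $\bar z_i$. The resulting point is bad, and it tends to $z^0$ as $i\to\infty$. This proves assertion 3. □

**Remark 3.** Matoušek and Matoušková [12] constructed an equivalent norm on $\ell^2$ whose points of Fréchet differentiability are null for all nondegenerate Gaussian measures. The idea in Step 2 of controlling five-dimensional sections by square-summable coordinates is adapted from their work. Theorem 3 implies the same property for the continuous convex function $\Phi^*$. Indeed, $\nabla\Phi(b^k)\to w$, so Fréchet differentiability of $\Phi^*$ at $w$ would force $\{b^k\}$ to converge strongly. Nondifferentiability alone does not produce a run that converges only weakly, since it already occurs in finite dimensions. The additional ingredient here is a channel at almost every point.

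**Remark 4.** Proportional splittings include the gradient method ($f=\Phi$), the relaxed proximal point algorithm ($g=\Phi$), the forward-backward algorithm ($h=0$) and the Douglas-Rachford algorithm ($f=0$). Theorems 2 and 3 therefore apply to all four methods. In contrast to the examples in [5,7,8], the failure is established for almost all data.

## 4. Conclusions

In this paper, we studied the set of right-hand sides for which an admissible run of the inexact three-operator splitting algorithm converges only weakly. This set is always σ-porous, but it need not be negligible in measure. For the function of Theorem 3 and any proportional splitting, both phenomena occur together. For generic $w$, the shadow sequences of every admissible run converge strongly. For Gaussian almost every $w$, the error-free run converges only weakly from a dense open set of starting points.

We do not know whether one function and one fixed starting point can make strong convergence fail almost surely for all nondegenerate Gaussian measures at once.

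## References

1. Davis, D.; Yin, W. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* **2017**, *25*, 829–858.
2. Zong, C.; Tang, Y.; Cho, Y.J. Convergence analysis of an inexact three-operator splitting algorithm. *Symmetry* **2018**, *10*, 563.
3. Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **1975**, *22*, 81–86.
4. Baillon, J.B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* **1978**, *28*, 369–376.
5. Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **1991**, *29*, 403–419.
6. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
7. Bùi, M.N.; Combettes, P.L. The Douglas-Rachford algorithm converges only weakly. *SIAM J. Control Optim.* **2020**, *58*, 1118–1120.
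8. Bùi, M.N.; Luo, H.; Wang, X. The Douglas-Rachford algorithm for normal cones converges only weakly. *arXiv* **2026**, arXiv:2610.26147.
9. Reich, S.; Zaslavski, A.J. The set of noncontractive mappings is σ-porous in the space of all nonexpansive mappings. *C. R. Acad. Sci. Paris Sér. I Math.* **2001**, *333*, 539–544.
10. Kenderov, P.S. Monotone operators in Asplund spaces. *C. R. Acad. Bulgare Sci.* **1977**, *30*, 963–964.
11. Preiss, D.; Zajíček, L. Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions. *Rend. Circ. Mat. Palermo (2)* **1984**, *Suppl. 3*, 219–223.
12. Matoušek, J.; Matoušková, E. A highly non-smooth norm on Hilbert space. *Israel J. Math.* **1999**, *112*, 1–27.
13. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
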